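# LOWER BOUNDS FOR UNIFORM CONVERGENCE RATES OF ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares series estimators of a regression function of Hölder smoothness $s$ on $[0,1]^d$ are studied for design densities bounded away from zero but not from above. It is asked whether the orthonormal system can be chosen so that the optimal uniform rate is attained for all such densities. For continuous systems the answer is always negative: at least $\max\{d/4,\ sd/(2s+2d)\}$ derivatives are lost. For splines, compactly supported continuous wavelets and, if $d\ge2$, trigonometric and piecewise polynomials, the loss is $d/2$ derivatives, which matches the known upper bound. Among piecewise continuous systems the optimal rate is attainable if and only if $d=1$ or $s\le1$.

2020 *Mathematics Subject Classification*: 62G08, 62G20, 41A25.
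*Key words and phrases*: series regression, least squares, unbounded design density, uniform error, lower bound.

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a pair $(Y,X)$, where $X$ has density $\varrho$ on $A=[0,1]^d$, and let $f(x)=E(Y\mid X=x)$. Fix $0<c<1$ and denote by $\mathcal D$ the set of all probability densities $\varrho\ge c$. For bounded Borel functions $e_1,e_2,\dots$, orthonormal in $L^2(A)$, put
$$e^N=(e_1,\dots,e_N)^T,\qquad V_N=\operatorname{span}\{e_1,\dots,e_N\},\qquad M_N=\sup_{x\in A}\|e^N(x)\|.$$
The estimator $\widehat f_N$ minimizes $\sum_i(Y_i-v(X_i))^2$ over $v\in V_N$. If the minimizer is not unique we put $\widehat f_N=0$.

Suppose that $\operatorname{Var}(Y\mid X)$ is bounded and that $V_N$ approximates $f$ uniformly with error $O(N^{-\alpha})$. Popiński [15] proved that if $NM_N^2/n\to0$, then for every $\varrho\in\mathcal D$ the mean-square error has the usual order $N/n+N^{-2\alpha}$, and
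$$\|f-\widehat f_N\|_\infty=O_p\big(M_N(N/n)^{1/2}+M_NN^{-\alpha}\big)\tag{1}$$
(see also Newey [13]). A particular point of [15] is that no upper bound on $\varrho$ is needed. One always has $M_N^2\ge N$, and the standard systems satisfy
$$M_N^2\le KN.\tag{2}$$

For $f$ of smoothness $s$ and $\alpha=s/d$, the bound (1) falls short of Stone's [16] optimal rate $(\log n/n)^{\alpha/(2\alpha+1)}$. That rate has since been obtained for splines, wavelets and piecewise polynomials [2], [5], [6], by bounding the uniform norm of the least squares projection as in Huang [8]. These bounds again require $\varrho$ to be bounded from above. This suggests the following question.

*Is there any orthonormal system for which the estimator attains Stone's rate for all $\varrho\in\mathcal D$?*

In this work we show that no continuous system does so, whatever $d$ and $s$ are. The bias always contains a factor of at least $M_N^{1/2}$, and the exponent of $M_N$ in our bound tends to $1$ as $s\to\infty$. For the standard systems the whole factor $M_N$ in the second term of (1) is present. If jumps along a grid are allowed, a suitable system exists exactly when $d=1$ or $s\le1$.

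The earlier lower bounds known to us concern a given system or a given design. Lattimore, Szepesvári and Weisz [9] exhibit specially constructed features for which the approximation error is amplified by about $N^{1/2}$. Maran and Szepesvári [11] relate the uniform error of least squares to the Lebesgue constant of the projection. On the circle $\mathcal D$ is the Steklov class, in which orthonormal polynomials of degree $N$ can have size $N^{1/2}$, as shown by Aptekarev, Denisov and Tulyakov [1]. We know of no earlier result excluding Stone's rate for all continuous systems at once.

## 2. Lower bounds for the bias

Throughout, $\alpha=s/d$ and $m=M_N^2$. The symbol $\|\cdot\|$ denotes the $L^2(A)$ norm or the euclidean norm, $|x|$ is the maximum norm of $x\in\mathbb R^d$, and $|U|$ is the volume of $U$. We have $\|v\|_\infty^2\le m\|v\|^2$ on $V_N$, with equality for some $v\ne0$. The letters $C$ and $\kappa$ denote positive constants, independent of $N$ and $n$, which may change from line to line. We never use that the spaces $V_N$ are nested, and $N$ may run over any infinite set.

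Let $r$ be the largest integer less than $s$. Let $C^s$ be the Banach space of functions on $A$ whose derivatives of order $r$ are Hölder with exponent $s-r$, and let $F_s$ be its unit ball. For the trigonometric system we take periodic functions. Denote by $P_\varrho$ the orthogonal projection of $L^2(\varrho)$ on $V_N$, and put
$$E_N(s)=\sup_{f\in F_s}\inf_{v\in V_N}\|f-v\|_\infty,\qquad B_N(s)=\sup_{\varrho\in\mathcal D}\sup_{f\in F_s}\|f-P_\varrho f\|_\infty .$$
Since $\|P_\varrho g\|\le c^{-1/2}\|g\|_\infty$, we have
$$E_N(s)\le B_N(s)\le(1+c^{-1/2}M_N)E_N(s).\tag{3}$$

A system is called *piecewise continuous* if for each $N$ the cube $A$ can be divided into $l^d\le Cm$ congruent cubes, called cells, such that $e^N$ is continuous in the interior of each cell. A set is *$h$-separated* if $|z-z'|\ge h$ for any two distinct points of it. For finite $Z\subset A$ put
$$\|v\|_Z=\max_{z\in Z}|v(z)|,\qquad \theta(Z)=\min\{\|v\|_Z: v\in V_N,\ \|v\|_\infty=1\}.$$
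Note that $\theta(Z)$ varies continuously when the points of $Z$ move continuously through continuity points of $e^N$.

For $\gamma>0$ we say that the system has *loss at least $\gamma$* if there is $L\ge1$ such that, for every large $N$, one of the following holds:

(i) $E_N(s)\ge m^{\gamma-\alpha}/L$;

(ii) there is an $(m^{-1/d}/L)$-separated set $Z$ of continuity points of $e^N$ such that $\theta(Z)\le Lm^{-\gamma}$ and $\|v\|\le L\|v\|_Z$ for all $v\in V_N$.

Thus in (ii) the values on $Z$ control the $L^2$ norm but not the uniform norm. The first lemma turns such a set into an unfavourable design. It uses a design that is optimal for estimating one linear functional, in the spirit of Elfving [7]. We fix a smooth function $0\le\psi\le1$, supported in $\{|x|<1\}$, with $\psi(0)=1$.

LEMMA 2.1. *Assume* (ii). *Let $c\le\varrho_0\le D$ and $\int_A\varrho_0=1-w$, where $w>0$. Then there exist a probability density $p$, a point $x^*\in A$ and a function $g$ with $\|g\|_\infty\le1$ and $\|g\|_{C^s}\le Cm^\alpha$ such that for $\varrho=\varrho_0+wp$,*
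$$P_\varrho g(x^*)\ge\kappa k^{1/2}\quad\text{and}\quad k^{1/2}\ge\kappa m^\gamma,\qquad\text{where }\ k=\sup_{0\ne v\in V_N}\frac{v(x^*)^2}{\int_Av^2\varrho}.$$
*The constants depend only on $d,s,L,D,w$.*

Proof. Choose $v_0\in V_N$ and $x^*$ with $\|v_0\|_Z\le Lm^{-\gamma}$ and $|v_0(x^*)|\ge1/2$. For a probability measure $\nu$ on $Z$ put $\mu=\varrho_0\,dx+w\nu$ and
$$G_\nu=\int e^N(e^N)^T\,d\mu,\qquad u(x)=e^N(x)^TG_\nu^{-1}e^N(x^*).$$
Let $k(\nu)=u(x^*)=\int u^2d\mu$, which is the supremum of $v(x^*)^2/\int v^2d\mu$ over $V_N$. With $L_1^2=DL^2+1$ we have $\int v^2d\mu\le L_1^2\|v\|_Z^2$ on $V_N$. Applying this to $v_0$ and to $u$ gives
$$k(\nu)^{1/2}\ge\frac{m^\gamma}{2LL_1},\qquad \|u\|_Z\ge\frac{k(\nu)^{1/2}}{L_1}.$$

Now let $\nu$ minimize $k(\nu)$. Its derivative along the segment from $\nu$ to the unit mass at $z\in Z$ equals $w(\int u^2d\nu-u(z)^2)$ and must be nonnegative. Hence $|u|=\|u\|_Z$ on the support of $\nu$.

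Put $h=m^{-1/d}/L$ and, for $0<\varepsilon\le1/3$,
$$g(x)=\sum_{z\in Z}\operatorname{sign}u(z)\ \psi\Big(\frac{x-z}{\varepsilon h}\Big).$$
The summands have disjoint supports and $\#Z\le(2/h)^d$. Therefore $\|g\|_\infty\le1$, $\|g\|_{C^s}\le C(\varepsilon h)^{-s}$ and $\|g\|^2\le(4\varepsilon)^d$. The value at $x^*$ of the $L^2(\mu)$ projection of $g$ is
$$\int ug\,d\mu\ge w\|u\|_Z-D\|u\|\,\|g\|\ge\big(w-DL(4\varepsilon)^{d/2}\big)\|u\|_Z\ge\frac w{2L_1}k(\nu)^{1/2}$$
for a suitable $\varepsilon$ independent of $N$.

Finally, spread each atom of $\nu$ uniformly over a small neighbourhood in $A$, obtaining a density $p$. Since $e^N$ and $g$ are continuous at the points of $Z$, this changes $G_\nu$ and $\int ge^Nd\mu$ arbitrarily little. ∎

Take $\varrho_0=c$ and $f=g/\|g\|_{C^s}$ in case (ii), and use (3) in case (i). We see that *loss at least $\gamma$ implies*
$$B_N(s)\ge\kappa m^{\gamma-\alpha}\quad\text{for all large }N.\tag{4}$$

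Sets satisfying (ii) will be obtained by deforming a good sampling set. We construct the latter by repeated halving, a method taken from [14] and used with selection from prescribed groups of points in [3], [4]. It rests on the following theorem of Marcus, Spielman and Srivastava [12, Theorem 1.4]. *If $\xi_i$ are finitely many independent random vectors with finite supports, $\sum_iE\xi_i\xi_i^T=I$ and $E\|\xi_i\|^2\le\varepsilon$, then $\sum_i\xi_i\xi_i^T\le(1+\sqrt\varepsilon)^2I$ with positive probability.*

LEMMA 2.2. *Let the system be piecewise continuous, let $q=2\cdot3^d$, and let $h=2^{-j}$ satisfy $2^qh^dm\le1/3600$. Then there is an $h$-separated set $Z_0$ of continuity points of $e^N$, each interior to a dyadic cube of side $h$, such that*
$$\tfrac14\|v\|^2\le2^qh^d\sum_{z\in Z_0}v(z)^2\le4\|v\|^2,\qquad v\in V_N.$$

Proof. We first describe one halving step. Let $W$ be a finite set and $a\le1/(16m)$ a weight such that $S=a\sum_{y\in W}e^N(y)e^N(y)^T\ge I/4$. The vectors $u_y=a^{1/2}S^{-1/2}e^N(y)$ satisfy $\sum u_yu_y^T=I$ and $\|u_y\|^2\le4am$. Let some disjoint pairs of points of $W$ be given, and pair each remaining point with a dummy point whose vector is $0$.

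Independently for each pair $\{y,y'\}$, let $\xi\in\mathbb R^{2N}$ take the four values $\sqrt2(u_y,\pm u_{y'})$, $\sqrt2(u_{y'},\pm u_y)$ with equal probabilities. The quoted theorem applies with $\varepsilon=16am$. The two diagonal blocks of $\sum\xi\xi^T$ give a splitting of $W$ into two parts which separates every pair, and on each part $2\sum u_yu_y^T\le(1+12\sqrt{am})I$. These two sums add up to $2I$. Keeping one part and doubling the weight, we therefore replace $S$ by a matrix $S'$ with
$$(1-12\sqrt{am})S\le S'\le(1+12\sqrt{am})S.$$

Start from the centres of all dyadic cubes of a very small volume $a$. These avoid the boundaries of the cells, and $I/2\le S\le2I$ by convergence of Riemann sums. Pair the points within each dyadic cube of side $h$, and halve until each such cube contains one point. The weight is then $h^d$.

Now join two points if their distance is less than $h$. This graph has degree less than $3^d$, so its edges split into $q$ matchings. Perform one more step for each matching, using those of its pairs which are still present. The remaining set is $h$-separated and has weight $2^qh^d$.

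The sum of $12\sqrt{am}$ over all steps is at most $30(2^qh^dm)^{1/2}\le1/2$. Hence $I/4\le S\le4I$ throughout, and every step was admissible. ∎

We always take $h$ of order $m^{-1/d}$. Then $\#Z_0\le Cm$ and
$$\|v\|^2\le\frac Cm\sum_{z\in Z_0}v(z)^2,\qquad v\in V_N.\tag{5}$$
If $Z\supset Z_0\setminus T$ and $\theta(Z)>0$, then bounding $|v|$ on $T$ by $\|v\|_Z/\theta(Z)$ gives
$$\|v\|^2\le C\Big(1+\frac{\#T}{m\,\theta(Z)^2}\Big)\|v\|_Z^2.\tag{6}$$
In the next two lemmas $\delta=L_0m^{-\gamma}$, where $L_0\ge1$ is a constant and $0<\gamma\le1/2$.

LEMMA 2.3. *Let $Z_\tau$, $0\le\tau\le1$, be $\kappa m^{-1/d}$-separated sets of continuity points of $e^N$, obtained from a set $Z_0$ satisfying* (5) *by continuously moving at most $C\delta^2m$ of its points. If $\theta(Z_1)\le\delta$, then* (ii) *holds.*

Proof. If $\theta(Z_0)\le\delta$, take $Z=Z_0$. Otherwise $\theta(Z_\tau)=\delta$ for some $\tau$, and (6) shows that $Z=Z_\tau$ is as required. ∎

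LEMMA 2.4. *Let the system be continuous, and let $Z_0$ be given by Lemma 2.2 with the largest admissible $h$. Suppose that $v_0\in V_N$, $\|v_0\|_\infty=1$, and the set $U=\{|v_0|>\delta\}$ satisfies*
$$|U|+m^{-1}\#(Z_0\cap U)\le C\delta^2.\tag{7}$$
*Then* (ii) *holds if $N$ is large. Condition* (7) *is satisfied, in particular, if $U$ lies in a cube of volume $C\delta^2$.*

Proof. Let $U'$ be the union of $U$ and the dyadic cubes of side $h$ which meet $Z_0\cap U$. Then $|U'|\le C\delta^2$. Call a dyadic cube $J$ heavy if $|U'\cap J|>2^{-d-1}|J|$. For large $N$ the cube $A$ is not heavy.

For each $z\in Z_0\cap U$ take the parent of the largest heavy cube containing $z$, and let $\mathcal J$ consist of the maximal cubes so obtained. They do not overlap, are not heavy, have side at least $2h$, and cover $Z_0\cap U$. Each has a heavy child, so their total volume is at most $2^{2d+1}|U'|$. Thus they contain at most $C\delta^2m$ points of $Z_0$.

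For $J\in\mathcal J$ let $J'$ be the concentric cube with half the side. Then $|J'\setminus U|\ge2^{-d-1}|J|$. Choose successively $\#(Z_0\cap J)\le|J|h^{-d}$ new points in $J'\setminus U$, each at distance at least $h/32$ from $Z_0\cap J$ and from those already chosen. This is possible because the excluded volume is at most $2|J|h^{-d}(h/16)^d<2^{-d-1}|J|$.

The union of $Z_0$ and all new points is $h/32$-separated. Let $Z_1$ arise from $Z_0$ by replacing the old points of every $J\in\mathcal J$ with the new ones. Since $Z_1\cap U=\emptyset$, we have $\theta(Z_1)\le\delta$.

It remains to connect $Z_0$ with $Z_1$. If $d=1$, match old and new points in increasing order and interpolate linearly. All gaps stay at least $h/32$. If $d\ge2$, move the points one at a time, avoiding the open cubes of radius $h/100$ about the other current points. These cubes have disjoint closures, and the boundary of each meets $A$ in a connected set. We can therefore follow a segment and go round each obstacle along its boundary. Now apply Lemma 2.3.

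The last assertion holds because a cube of side $H$ contains at most $(1+H/h)^d$ points of $Z_0$, and $\delta^2\ge1/m$. ∎

We can now prove the main result, in which nothing is assumed about the system except continuity.

THEOREM 2.1. *Every continuous orthonormal system has loss at least*
$$\gamma=\max\Big\{\frac14,\ \frac{s}{2s+2d}\Big\}.$$
*If moreover* (2) *holds and $E_N(t)=O(N^{-t/d})$ for some $t>0$, then for every $s$ it has loss at least $t/(2t+d)$.*

Proof. Choose $v_0$ with $\|v_0\|_\infty=1$ and $\|v_0\|^2=1/m$, and let $\delta=m^{-1/4}$. By Chebyshev's inequality and the upper bound in Lemma 2.2, the left side of (7) is at most $C/(m\delta^2)=C\delta^2$. This gives loss at least $1/4$.

For the other two exponents, let $x_0$ be the centre of $A$ and $g(x)=\psi((x-x_0)\delta^{-2/d})$, where $\delta<1$. Since $\|g\|_{C^t}\le C\delta^{-2t/d}$, there is $\kappa_1=\kappa_1(d,t)>0$ such that the inequality
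$$E_N(t)\le\kappa_1\delta^{1+2t/d}\tag{8}$$
yields $v\in V_N$ with $\|v-g\|_\infty\le\delta/2$. Then $v_0=v/\|v\|_\infty$ satisfies $|v_0|\le\delta$ outside a cube of volume $2^d\delta^2$, and Lemma 2.4 applies.

Take $t=s$, $\gamma=s/(2s+2d)$ and $\delta=m^{-\gamma}$. The right side of (8) equals $\kappa_1m^{\gamma-\alpha}$, so (ii) holds if (8) is true, and (i) holds if it is not. Under the additional assumptions, (8) is true for $\delta=L_0m^{-t/(2t+d)}$ with $L_0$ large. ∎

For the systems used in practice the loss can be found exactly.

THEOREM 2.2. *The loss is at least $1/2$ in each of the following cases:*

(a) *the system is continuous,* (2) *holds, and $V_N$ contains a nonzero function supported in a cube of volume $C/N$ (as for continuous splines on uniform grids and continuous compactly supported wavelets);*

(b) *$d\ge2$ and $V_N$ consists of the $1$-periodic trigonometric polynomials of degree at most $l$ in each variable;*

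(c) *$d\ge2$ and $V_N$ consists of all functions which, on each of $l^d$ congruent cells, are polynomials of degree at most $b$ in each variable, where $b\ge1$ is fixed.*

*Consequently, in these cases $E_N(s)=O(N^{-\alpha})$ implies $B_N(s)\asymp M_NN^{-\alpha}$.*

Proof. Case (a) follows from Lemma 2.4 with $\delta=m^{-1/2}$.

In cases (b) and (c) condition (2) holds. Let $Z_0$ be the set of centres of the $N$ congruent cubes of side $h=N^{-1/d}$ which fill $A$. It is an interpolation set satisfying (5), by discrete orthogonality in case (b) and by equivalence of norms on a cell in case (c). The fundamental function of the node $z=(h/2,\dots,h/2)$ vanishes on the hyperplane $x_1=3h/2$. Move $z$ along a segment to $z+(h,h/2,0,\dots,0)$. The set stays $h/3$-separated, $z$ stays inside its cell, and $\theta(Z_1)=0$. Lemma 2.3 applies with $\delta=m^{-1/2}$. Here the function $g$ of Lemma 2.1 vanishes near the boundary of $A$, so it is periodic.

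The last assertion follows from (3) and (4). ∎

The proof of Theorem 2.1 moves points over long distances, which is impossible if the functions have jumps. When $d\ge2$ we can instead exchange two points inside one cell, as in the theorem of Mairhuber [10].

THEOREM 2.3. *If $d\ge2$ and $s>1$, then every piecewise continuous orthonormal system has loss at least $\gamma=(s-1)/(4s+6d)$.*

Proof. Take $Z_0$ from Lemma 2.2 with $h\asymp m^{-1/d}$ and $h\le1/(4l)$. Put
$$R=m^{1/(2s+3d)},\qquad\delta=L_0R^{-(s-1)/2}=L_0m^{-\gamma},\qquad\delta_1=R^{-s-d}.$$
The constant $L_0\ge1$ will be chosen at the end, and the constants $C$ below do not depend on it. Note that $\delta\to0$ and $\delta_1=o(\delta^2)$.

Consider the centre of a cell and a point at distance $h/2$ from it. At least one of the two, say $x_0$, is at distance at least $h/4$ from $Z_0$. Define
$$y^\pm_\tau=x_0\pm\tfrac h8(\cos\pi\tau,\sin\pi\tau,0,\dots,0),\qquad0\le\tau\le1.$$
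Write $y^\pm=y_0^\pm$, so that $y_1^\pm=y^\mp$. Let $T=\{z\in Z_0:|z-y^-|<Rh\}$. Then $\#T\le CR^d=Cm\delta_1^2$.

We consider the sets formed by adding one or both of the points $y_\tau^\pm$ to a set $W$ with $Z_0\setminus T\subset W\subset Z_0$. They are $h/8$-separated and consist of continuity points. Call such a set *good* if $\theta>\delta$, and *bad* if $\theta<\delta_1$.

If one of these sets is neither good nor bad, then (ii) holds by (6). If one with $W=Z_0$ is not good, then (ii) holds by (5). If $E_N(s)\ge h^s/\delta$, then (i) holds. We assume that none of these three things happens and derive a contradiction. By continuity, the type of a set does not change with $\tau$. Choose a minimal $W$ for which $Z=W\cup\{y^+,y^-\}$ is good.

We first show that $W\cup\{y^-\}$ is good. Otherwise it is bad, and so is $W\cup\{y^+\}$. There are then $v_\pm\in V_N$ of uniform norm $1$ with $|v_\pm|<\delta_1$ on $W\cup\{y^\mp\}$. Since $Z$ is good, $|v_\pm(y^\pm)|>\delta$. The determinant
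$$v_+(y_\tau^+)v_-(y_\tau^-)-v_+(y_\tau^-)v_-(y_\tau^+)$$
takes opposite values at $\tau=0$ and $\tau=1$, so it vanishes for some $\tau$. Thus some $v=b_+v_++b_-v_-$ with $\max|b_\pm|=1$ vanishes at both points $y_\tau^\pm$. As $W\cup\{y_\tau^+,y_\tau^-\}$ is good, we get $\delta-\delta_1\le\|v\|_\infty\le2\delta_1/\delta$, which is false for large $N$.

By the Hahn–Banach theorem there are therefore numbers $a_z$ such that
$$v(y^+)=\sum_{z\in W\cup\{y^-\}}a_zv(z)\quad(v\in V_N),\qquad\sum|a_z|\le1/\delta.\tag{9}$$
Let $z\in W\cap T$. By minimality $Z\setminus\{z\}$ is bad, so some $v$ of uniform norm $1$ has $|v|<\delta_1$ there, and hence $|v(z)|>\delta$. Substituting this $v$ in (9) gives $|a_z|\le2\delta_1/\delta^2$.

Finally, let
$$g(x)=\frac{(x-y^-)_1}{Rh}\,\psi\Big(\frac{x-y^-}{Rh}\Big),$$
where $(\cdot)_1$ is the first coordinate. Then $|g|\le1$, $g$ vanishes on $(Z_0\setminus T)\cup\{y^-\}$, and $g(y^+)\ge1/(8R)$ for large $N$. Since $\|g\|_{C^s}\le C(Rh)^{-s}$, there is $v\in V_N$ with $\varepsilon=\|v-g\|_\infty\le CR^{-s}/\delta\le1$. Now (9) yields
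$$\frac1{8R}\le\varepsilon+\frac\varepsilon\delta+\#T\,\frac{4\delta_1}{\delta^2}\le\frac{CR^{-s}}{\delta^2}=\frac C{L_0^2R}.$$
This is a contradiction if $L_0$ is large. ∎

## 3. Convergence rates of the uniform error

In this section $Y_i=f(X_i)+\eta_i$, where the $\eta_i$ are standard normal and independent of the design. The sequence $N=N(n)\to\infty$ is deterministic, and $m=M_{N(n)}^2$. The unfavourable densities of Section 2 depend on $N$. We now show that the loss occurs for the estimator itself, with a single density and a single regression function.

Denote by $\widehat Pg$ the estimator computed from the noiseless data $g(X_i)$. Put $\varphi=G^{-1/2}e^N$, where $G=\int_Ae^N(e^N)^T\varrho$, and let $\lambda_n$ be the smallest eigenvalue of $H_n=n^{-1}\sum_i\varphi(X_i)\varphi(X_i)^T$. Since $EH_n=I$ and $\|\varphi(x)\|^2\le m/c$, the matrix Chernoff inequality [17, Theorem 1.1] gives
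$$P(\lambda_n<1/2)\le N\exp(-cn/(8m))\qquad\text{for all }\varrho\in\mathcal D.\tag{10}$$

THEOREM 3.1. *Assume that the system has loss at least $\gamma$, that $m\log N/n\to0$, and that $0<r_n=o(m^{\gamma-\alpha})$. Then there exist $\varrho\in\mathcal D$ and $f\in C^s$ such that*
$$\|f-\widehat f_{N(n)}\|_\infty\ne O_p(r_n).\tag{11}$$
*In fact such pairs form a residual subset of $\mathcal D\times C^s$, where $\mathcal D$ carries the $L^1$ metric.*

Proof. Let $O_j$ be the set of pairs $(\varrho,f)$ such that
$$P(\|f-\widehat f_{N(n)}\|_\infty>jr_n)>1/3\quad\text{for some }n\ge j.$$
For fixed $n$ the law of the sample depends continuously on $(\varrho,f)$ in total variation, and convergence in $C^s$ implies uniform convergence. Hence $O_j$ is open. Every pair in $\bigcap_jO_j$ satisfies (11), so by Baire's theorem it suffices to show that $O_j$ is dense.

Fix $f\in C^s$, a bounded probability density $p_0$, and $0<w<1-c$. Put $\varrho_0=c+(1-c-w)p_0$. We claim that there are densities $\varrho_n=\varrho_0+wp_n\in\mathcal D$ and functions $f_n\in F_s$ such that, for the design $\varrho_n$,
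$$P(\|f_n-\widehat Pf_n\|_\infty\ge\kappa m^{\gamma-\alpha})\to1.\tag{12}$$

In case (i) this is clear for any probability density $p_n$, since $\widehat Pf_n\in V_N$. In case (ii) take $p_n,g,x^*,k$ from Lemma 2.1 and put $u=g-P_{\varrho_n}g$. The coefficient vector of $\widehat Pu$ in the basis $\varphi$ is $H_n^{-1}\zeta$, where $\zeta=n^{-1}\sum_iu(X_i)\varphi(X_i)$. The summands are centred and $\int u^2\varrho_n\le1$, so $E\|\zeta\|^2\le m/(cn)\to0$. Also $\|\varphi(x^*)\|^2=k$. Therefore on the event $\lambda_n\ge1/2$,
$$\widehat Pg(x^*)=P_{\varrho_n}g(x^*)+\widehat Pu(x^*)\ge(\kappa-2\|\zeta\|)k^{1/2}.$$
Together with (10) and $|g|\le1$, this proves (12) for $f_n=g/\|g\|_{C^s}$.

Now consider the regression functions $f\pm wf_n$ with the same design points and the same errors. The two estimation errors differ by $2w(f_n-\widehat Pf_n)$. On the event in (12), at least one of them has norm at least $w\kappa m^{\gamma-\alpha}$, which exceeds $jr_n$ for large $n$. Thus for large $n$ one of the pairs $(\varrho_n,f\pm wf_n)$ lies in $O_j$. Its distance from $(c+(1-c)p_0,f)$ is at most $3w$, and pairs of the latter form are dense. ∎

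The next theorem shows that no choice of the number of terms avoids the loss.

THEOREM 3.2. *Assume that the system has loss at least $\gamma$, and put $\beta=\alpha-\gamma$. Let $r_n>0$ satisfy*
$$r_n=o(n^{-\beta/(2\beta+1)})\ \text{ if }\beta>0,\qquad r_n=o((\log n)^{-1/2})\ \text{ if }\beta\le0.$$
*Then for every sequence $N(n)\to\infty$ there exist $\varrho\in\mathcal D$ and $f\in C^s$ satisfying* (11).

Proof. First let $\varrho=1$ and $f=1$. Choose $v_0\in V_N$ and $x_0$ with $\|v_0\|^2=1/m$ and $|v_0(x_0)|\ge1/2$. If the least squares solution is not unique, the error equals $1$. Otherwise, given the design, $\widehat f_N(x_0)$ is normal with variance at least $v_0(x_0)^2/\sum_iv_0(X_i)^2$. By Markov's inequality, $\sum_iv_0(X_i)^2\le2n/m$ with probability at least $1/2$. Hence
$$P\big(\|f-\widehat f_N\|_\infty\ge\kappa\min\{1,(m/n)^{1/2}\}\big)\ge1/4.\tag{13}$$

Let $\beta>0$. If $m\ge n^{1/(2\beta+1)}$ infinitely often, use (13). If not, then $m\log N/n\to0$ and $r_n=o(m^{-\beta})$, so Theorem 3.1 applies.

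Let $\beta\le0$. If $m\log N/n\to0$, Theorem 3.1 applies again. If not, then $N\le m$ shows that $m/n\ge\kappa/\log n$ infinitely often, and we use (13). ∎

Thus the exponent of the uniform rate is at best Stone's exponent for smoothness $s-\gamma d$. For $s<d/4$, Theorems 2.1 and 3.1 give more. Under the condition $NM_N^2/n\to0$ of [15], every continuous system has a pair $(\varrho,f)$ for which the uniform error is not even bounded in probability.

For comparison we recall the standard upper bound (cf. [2], [6]). For splines, wavelets, trigonometric and piecewise polynomials, (2) holds and there is a set $W$ of at most $CN$ points with $\|v\|_\infty\le C\|v\|_W$ on $V_N$. Given a design with $\lambda_n\ge1/2$, each value of $\widehat f_N-\widehat Pf$ is centred normal with variance at most $2m/(cn)$. So if $N\log N/n\to0$, then (10) and a union bound over $W$ give
$$\|f-\widehat f_N\|_\infty\le\|f-\widehat Pf\|_\infty+O_p\big((N\log N/n)^{1/2}\big).\tag{14}$$
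On the same event, $\|f-\widehat Pf\|_\infty\le CM_NE_N(s)\|f\|_{C^s}$, as in (3). If $s>d/2$ and $E_N(s)=O(N^{-\alpha})$, the choice $N\asymp(n/\log n)^{d/(2s)}$ gives the rate
$$(\log n/n)^{(2s-d)/(4s)}.$$
By Theorem 3.2, this is the best rate for the systems of Theorem 2.2, up to the logarithmic factor.

We can now answer the question of the introduction for all piecewise continuous systems.

THEOREM 3.3. *A piecewise continuous orthonormal system and a sequence $N(n)\to\infty$ such that*
$$\|f-\widehat f_{N(n)}\|_\infty=O_p\big((\log n/n)^{s/(2s+d)}\big)\quad\text{for all }\varrho\in\mathcal D,\ f\in C^s$$
*exist if and only if $d=1$ or $s\le1$. Such a system is never continuous.*

Proof. The negative assertions follow from Theorems 2.1, 2.3 and 3.2, since $\beta<\alpha$.

For the positive one, let $V_N$ be the piecewise polynomials of degree $r$ on $l^d$ dyadic cells. These spaces are nested and are generated by a complete orthonormal system. We show that $\|f-\widehat Pf\|_\infty\le\|f\|_{C^s}\,l^{-s}$ whenever $\lambda_n>0$. If $s\le1$, then $r=0$ and $\widehat Pf$ is an average of values of $f$ on each cell, so this is clear.

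If $d=1$, we use a classical zero-counting argument. Each cell contains at least $r+1$ distinct design points. Suppose that $u=f-\widehat Pf$ had at most $r$ zeros in the cell. Then some polynomial $Q$ of degree at most $r$ would have the sign of $u$ wherever $u\ne0$. The sum of $u(X_i)Q(X_i)$ over the cell would be positive, contrary to the normal equations. So $u$ has at least $r+1$ zeros, and by Rolle's theorem each of $u,u',\dots,u^{(r)}$ vanishes somewhere in the cell. Since $u^{(r)}-f^{(r)}$ is constant there, $|u^{(r)}|\le\|f\|_{C^s}\,l^{r-s}$, and $r$ integrations give the bound.

It remains to apply (14) with $N\asymp(n/\log n)^{d/(2s+d)}$. ∎

## 4. Conclusions

The upper bound on the design density, shown in [15] to be unnecessary for the mean-square error, is essential for the uniform error. For $d\ge2$ and $s>1$, no choice of a piecewise continuous system makes up for its absence.

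The loss is caused by giving all observations equal weight. A sample from $\varrho\in\mathcal D$ contains about $cn$ uniformly distributed points, and the harm is done by the additional observations. In Lemma 2.1 they are placed on a set which determines the functions of $V_N$ only weakly in the uniform norm, and the fit is forced to extrapolate from that set. Our results do not apply to weights or bases chosen from the data, and Section 3 does not cover a data-driven $N$.

Two questions are left open. We do not know whether the loss $1/2$ of Theorem 2.2 holds for all continuous systems, since Theorem 2.1 reaches this value only in the limit of large smoothness. Nor do we know whether Theorem 3.3 remains true for arbitrary bounded measurable systems.
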